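# Consistent Variable Selection with Unknown Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Odoom and Wang (2026) studied strong selection consistency of the hierarchical skinny Gibbs posterior in $t$-link regression, with known degrees of freedom, a fixed number $s$ of active covariates and a capped model size. This study lets the link be unknown, lets $s$ grow and removes the cap. For dependent sub-Gaussian covariates, consistency holds when the prior penalty per covariate covers $\log p$, the prior cost of the link and a multiple of $s$. For unknown degrees of freedom and $s=O(\log p)$, signals of the optimal order $\sqrt{\log p/n}$ then suffice. The term in $s$ is necessary, even when the choice is between two $t$-links. For Gaussian or independent covariates, both extra terms disappear, including under nonparametric link priors. For independent covariates with bounded densities we obtain an explicit signal threshold. In the standard Gaussian case, no procedure that knows the link can improve it.

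KEYWORDS AND PHRASES: Binary regression, Degrees of freedom, Link uncertainty, Skinny Gibbs, Strong selection consistency.

## 1. INTRODUCTION

A binary regression requires two choices, the covariates and the link. The Student $t$ family [1] offers links ranging from very heavy tails to the probit, but the appropriate degrees of freedom $\nu$ are seldom known. Bayesian analyses therefore often assign a prior to the link [1, 2, 13]. Because a change of link also changes the coefficients, it is unclear whether such an analysis still finds the right covariates in high dimensions.

The skinny Gibbs sampler was introduced for the logit link by [11] and extended to the probit link by [15]. Odoom and Wang [14] treated the $t$-link with a hierarchical slab. Their main theorem assumes that $\nu$ is known, that $s$ is fixed, that the model size is capped, and that the smallest signal satisfies $\beta_{\min}^2\gtrsim(\log p/n)\vee(1/\log p)$. They leave unknown $\nu$ and more general links as open problems.

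Sharper results are available for known links with concave log-likelihoods. [7] obtained the order $\beta_{\min}^2\gtrsim\log p/n$ for canonical links when $s^3\log p=o(n)$. [8] included noncanonical links, with the conditions $s^2\log p=o(n)$ and $s^3=o(n\log p)$ for logistic regression. Neither result covers a $t$-link with finite $\nu$. The closest Bayesian result we know with an unknown noise law is [5], for linear regression. Its preprint version requires $(s\log p)^6\lesssim n^{1-\xi}$ for some $\xi>0$, and $\beta_{\min}^2\gtrsim s\log p/n$. On the frequentist side, [12] recovered the support under an unknown link and a Gaussian design at the optimal order, and [17] found exact constants for certain known binary channels.

Our contributions are threefold.

1. We prove strong selection consistency with an unknown link for dependent sub-Gaussian designs. The link itself need not be identifiable (Theorem 1).
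2. For Gaussian or independent covariates, we require only that the true link lie in the support of a prior on smooth links. No prior concentration rate is needed, $s$ can be of order $n/\log p$, and the optimal constant is reached for standard Gaussian covariates when $s\log p=o(n)$ (Theorem 2).
3. We show that the difference between these two results is real. On a bounded, nearly orthonormal design, an unknown $\nu$ destroys consistency once $s$ exceeds a constant multiple of the prior penalty (Theorem 3).

Section 2 describes the model. Section 3 states the consistency results, and Section 4 examines their sharpness. Section 5 discusses limitations, and Appendix A contains the proofs.

## 2. METHODOLOGY

We observe independent copies $(x_i,Y_i)$, $i\le n$, of $(x,Y)\in\mathbb R^p\times\{0,1\}$, where
$$P_0(Y=1\mid x)=\Psi_0(x^\top\beta_0).$$
Let $t$ be the support of $\beta_0$, let $s=|t|$, and let $\beta_{\min}=\min_{j\in t}|\beta_{0j}|$. For a distribution function $\Psi$, which we call a link, put
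$$\ell_\Psi(y,u)=y\log\Psi(u)+(1-y)\log\{1-\Psi(u)\},\qquad L(\beta,\Psi)=\prod_{i=1}^n e^{\ell_\Psi(Y_i,x_i^\top\beta)}.$$
Primes denote derivatives in $u$. We write $\ell_0=\ell_{\Psi_0}$ and $L_0=L(\beta_0,\Psi_0)$.

### 2.1 Spike-and-Slab and Link Priors

As in [14], each covariate is active with probability $q$. Inactive coefficients are $N(0,\tau_0^2)$ and active ones are $N(0,\tau_1^2)$, with $\tau_1^2\sim\mathcal{IG}(r,r\tau^2)$. The marginal density of $l$ active coefficients is
$$g_l(\beta)=c_l\Big(1+\frac{\|\beta\|^2}{2r\tau^2}\Big)^{-r-l/2},\qquad c_l=\frac{\Gamma(r+l/2)}{\Gamma(r)(2\pi r\tau^2)^{l/2}}.$$
Independently, the link has a prior $\Pi$. A known link corresponds to a point mass.

### 2.2 The Skinny Gibbs Posterior

For an active set $k\subseteq\{1,\dots,p\}$, the skinny Gibbs target [11, 14] is proportional to the prior times
$$L(\beta_k,\Psi)\exp\{-(n-1)\|\beta_{k^c}\|^2/2\}.$$
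Vectors in $\mathbb R^k$ are padded with zeros where needed. All $2^p$ models are allowed.

## 3. THEORETICAL PROPERTIES

Fix $K\ge4$, $\epsilon\in(0,1)$ and the prior $\Pi$. Everything else may depend on $n$. Constants $c,C>0$ depend only on $K,\epsilon,\Pi$ unless indicated otherwise. Define
$$\tilde q=\frac{q\sqrt{1+(n-1)\tau_0^2}}{1-q},\qquad \omega=1+\frac sr,\qquad \rho=\tilde q\sqrt{\frac\omega n},\qquad \Lambda=\log\frac1\rho .$$
The quantity $\Lambda$ is the effective penalty for one additional covariate.

**Condition (C1)** (Dimension and true model). $p\ge n$, $s\ge1$ and $\|\beta_0\|\le K$.

**Condition (C2)** (Design). $Ee^{x^\top\alpha}\le e^{K\|\alpha\|^2}$ for every $\alpha$, and $\Sigma=Exx^\top$ has smallest eigenvalue at least $1/K$.

The covariates may be discrete, dependent or unbounded.

**Condition (C3)** (Link prior). The support $\mathcal L$ of $\Pi$ consists of $C^2$ distribution functions with $\Psi'>0$ and $|\ell_\Psi''|\le K$. It is compact for locally uniform convergence of $(\Psi,\Psi',\Psi'')$, and it contains $\Psi_0$.

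Appendix A.5 verifies these regularity requirements for every prior on $\nu\in[\nu_*,\infty]$, where $\nu_*>0$ is arbitrary. It also verifies them for all mixtures of $t$-links whose locations, scales and finite degrees of freedom lie in a compact set. Dirichlet process mixtures of such links are therefore covered.

Concavity is not assumed. It fails for finite $\nu$, because $\log\Psi(u)\sim-\nu\log|u|$ as $u\to-\infty$. The proof in [14] invokes concavity, and we use none of its lemmas.

**Condition (C4)** (Hyperparameters). $r\ge1/K$, $1/K\le\tau\le K$ and $\Lambda\ge(1+\epsilon)\log p$.

This includes the bounded $r$ of [14]. Taking $r=n$ makes the slab variance nearly fixed.

**Condition (C5)** (Identifiability of the model). Either $\Pi$ is a point mass, or every model $k$ satisfies
$$E\operatorname{Var}(x^\top\beta_0\mid x_k)\ge\|\beta_{0,t\setminus k}\|^2/K.$$

The inequality says that an omitted signal is not nearly a function of the included covariates. Under (C2), it holds for Gaussian designs and for independent coordinates. It also holds for any design observed with independent coordinatewise noise of variance at least $1/K$.

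**Lemma 1** (Pseudoposterior of a model). *We have $\pi(k\mid X,Y)=Z_k/\sum_{k'}Z_{k'}$, where*
$$Z_k=\tilde q^{\,|k|}\int\!\!\int_{\mathbb R^k}L(\beta,\Psi)\,g_{|k|}(\beta)\,d\beta\,\Pi(d\Psi).$$

*Proof.* Integrating out an inactive coefficient gives the factor $(1-q)\{1+(n-1)\tau_0^2\}^{-1/2}$. Integrating out $\tau_1^2$ gives $g_{|k|}$. ∎

Our results therefore also apply to the exact posterior with a point-mass spike and prior odds $\tilde q$.

### 3.1 Model Selection Consistency

We measure the prior cost of the link by
$$H=-\log\Pi\{\mathcal N(\epsilon\Lambda/50)\},\qquad \mathcal N(v)=\Big\{\Psi:\ E\max_y(\ell_\Psi-\ell_0)^2(y,x^\top\beta_0)\le v/n\Big\}.$$

**Theorem 1** (Dependent covariates). *Assume (C1)–(C5), and suppose that $\mathcal L$ can be covered by $e^{K\Lambda}$ sets of supremum-norm diameter at most $\Lambda/n$. There is a constant $C_*$ such that, if*
$$\Lambda\ge(1+\epsilon)(\log p+H)+C_*s\qquad\text{and}\qquad n\beta_{\min}^2\ge C_*\Lambda,$$
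*then $\pi(t\mid X,Y)\to1$ in probability.*

**Corollary 1** (Unknown degrees of freedom). *Let $\Psi_0$ be the $t$-link with $\nu_0$ degrees of freedom. Suppose that the prior on $\nu\in[\nu_*,\infty]$ has an atom at $\nu_0$, or that $\nu_0<\infty$ and the prior has a density bounded below near $\nu_0$. Assume (C1), (C2), (C5) and the bounds on $r,\tau$ in (C4). Let $\tilde q\asymp p^{-a}$ with $a>1$. There are constants $c_a,C_a>0$ such that $\pi(t\mid X,Y)\to1$ in probability whenever*
$$s\le c_a\log p\qquad\text{and}\qquad\beta_{\min}^2\ge C_a\log p/n.$$
*Moreover, $c_a\to\infty$ as $a\to\infty$.*

This answers the question on unknown $\nu$ in [14]. For known $\nu$, it also removes their cap on the model size and the term $1/\log p$ in their signal condition.

For the next result, define the Fisher information of the true link by
$$I(\beta)=E\,\frac{\Psi_0'(x^\top\beta)^2}{\Psi_0(x^\top\beta)\{1-\Psi_0(x^\top\beta)\}},\qquad I=I(\beta_0).$$

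**Theorem 2** (Gaussian or independent covariates). *Assume (C1)–(C4). Suppose that $x$ has independent coordinates of variance one, or that $x$ is Gaussian and $\omega^2=o(n\log p)$. Then $\pi(t\mid X,Y)\to1$ in probability in each of the following cases.*

*(a) $n\beta_{\min}^2\ge C_*\Lambda$ for a sufficiently large constant $C_*$.*

*(b) The coordinates are independent with variance one and densities bounded by $K$, $s\Lambda=o(n)$, and*
$$nI\beta_{\min}^2\ge2(1+\epsilon)\big(\sqrt\Lambda+\sqrt{\log s}\big)^2 .$$

Neither $H$ nor a covering number appears. The choice $r=n$, $\tilde q=p^{-1-\epsilon}\sqrt{n/2}$ uses no knowledge of $s$ or $\Psi_0$. It makes the condition on $\omega$ automatic and gives $\Lambda=(1+\epsilon)\log p+O(1)$. Part (a) then allows $s$ of order $n/\log p$.

## 4. SHARPNESS OF THE CONDITIONS

**Theorem 3** (Necessity).

*(a) Assume (C1)–(C3), the bounds on $r,\tau$ in (C4), and $s\log p=o(n)$. With probability tending to one, $\pi(t\mid X,Y)\le(1+cp\rho)^{-1}$.*

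*(b) Let $p\ge n$, let $\xi_1,\dots,\xi_p$ be independent random signs, and put $\delta=n^{-1/3}$. Set*
$$x_1=\xi_1+\delta\xi_2,\qquad x_j=\xi_j\ \ (j\ge2),\qquad\beta_0=(1,0,\underbrace{\delta,\dots,\delta}_{s-1},0,\dots,0)^\top .$$
*Let the true link have $\nu=2$, and let $\Pi$ be uniform on $\nu\in\{1,2\}$. If (C4) holds and $6\Lambda\le s=o(n^{1/3})$, then $\pi(t\mid X,Y)\to0$ in probability.*

*(c) Let $x$ be standard Gaussian, $p\ge n$ and $s\log p=o(n)$. Let $\beta^\sharp$ have norm at most $K$ and at most $s/2$ nonzero entries. Let $\mathcal B$ consist of the vectors with $s$ nonzero entries obtained by changing zeros of $\beta^\sharp$ to $b>0$, where*
$$nI(\beta^\sharp)b^2=2(1-\epsilon)\big(\sqrt{\log p}+\sqrt{\log s}\big)^2.$$
*Then $I(\beta)/I(\beta^\sharp)\to1$ on $\mathcal B$. For every estimator, even one that knows $\Psi_0\in\mathcal L$, the probability of recovering the support, averaged over $\mathcal B$, tends to zero.*

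Part (a) shows that the coefficient one of $\log p$ in (C4) cannot be lowered. It also shows that the condition $q^2\asymp p^{-1}$ printed in (C4) of [14] must be changed. With $p\gg n$, that condition gives $p\rho\to\infty$. It may be a misprint, since Section 2.1 of [14] takes $q\asymp p^{-1}$.

The example in (b) satisfies every hypothesis of Theorem 1, after decreasing $\epsilon$, except for the term $C_*s$. That term is therefore necessary up to its constant. The Cauchy link fits the data almost exactly after one spurious covariate is added, and it gains a constant factor of prior volume on each active coordinate. The design is a vanishing perturbation of one covered by Theorem 2.

The same design shows why a condition such as (C5) is needed. By (A.11) below, the $t_2$-link with support $\{1\}$ and the Cauchy link with support $\{1,2\}$ can give identical distributions.

Part (c) is the benchmark for Theorem 2(b), and its proof is a standard swapping argument. The form of the threshold is familiar from the Gaussian sequence model [3]. With the tuning given after Theorem 2, the posterior reaches it within a factor $(1+\epsilon)^2+o(1)$, for any fixed $\epsilon$.

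## 5. DISCUSSION

The effect of link uncertainty on selection depends on the design. For standard Gaussian covariates, an unknown smooth link costs nothing to first order. For general dependent covariates, a choice between two links can already require a penalty proportional to $s$.

Several questions remain. We assume a random design and bounded $\|\beta_0\|$, so our theorems do not contain the fixed-design results of [7, 8]. We do not settle the boundary where $p\rho\to0$ more slowly than every power of $p$. This boundary includes $q\asymp1/p$ when $p$ is superpolynomial in $n$. We also do not show that the term $H$ is necessary. Finally, the results concern the target distribution of the sampler and say nothing about its mixing time.

## APPENDIX A. PROOFS

Lemmas 4 and 5 follow the testing and prior-mass method described in [6]; see [18] for its use in model selection. The symmetry argument in (A.3) is in the spirit of the marginal likelihood bounds in [4]. The special role of Gaussian covariates under an unknown link was studied in [9].

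### A.1 Background

Write $\theta=(\beta,\Psi)$, and let $P_\theta$ be the corresponding law of $(x,Y)$. Its total variation distance from $P_0$ is
$$d(\theta)=E|\Psi(x^\top\beta)-\Psi_0(x^\top\beta_0)|.$$
Let $Z_k(\eta)$ be $Z_k$ with the integral restricted to $d(\theta)\le\eta$. For a model $k$, always write $A=k\setminus t$ and $D=t\setminus k$. In every application $s\log p\le n$, which we assume from now on. Statements hold for all sufficiently large $n$.

Condition (C3) has the following consequences, uniformly on $\mathcal L$.

- We have $|\ell_\Psi|\le C(1+u^2)$ and $|\ell'_\Psi|\le C(1+|u|)$. The functions $\ell_\Psi,\ell'_\Psi,\ell''_\Psi$ are equicontinuous on bounded sets.
- We have $(2y-1)\ell_\Psi'(y,u)\ge\Psi'(u)$, which is bounded away from zero on bounded sets.
- By Dini's theorem, $\Psi(-M)+1-\Psi(M)\to0$ uniformly as $M\to\infty$. Hence $\mathcal L$ is totally bounded in the supremum norm.
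- Since $\ell_\Psi\le0$ and $|\ell''_\Psi|\le K$, we have $\ell_\Psi'^2\le2K|\ell_\Psi|$. Thus $\Psi$, $\sqrt\Psi$ and $\sqrt{1-\Psi}$ are $C$-Lipschitz.

**Lemma 2** (Separation).

*(i) If $EU^2,EV^2\le C_1$ and $E(U-V)^4\le C_1\{E(U-V)^2\}^2$, then $E|\Psi(U)-\Psi(V)|\ge c\{E(U-V)^2\}^{1/2}$, where $c$ depends on $C_1$.*

*(ii) There are $R,\delta_0,\eta_0>0$ with the following property. For each unit vector $\alpha$, some event $S$ satisfies $P_0(S)-P_\theta(S)\ge2\eta_0$ whenever $\|\beta\|>R$ and $\big\|\beta/\|\beta\|-\alpha\big\|\le\delta_0$. In particular, $d(\theta)\le\eta_0$ implies $\|\beta\|\le R$.*

*(iii) Let $\beta\in\mathbb R^k$ and $\|\beta\|\le R$. Under (C5), $d(\theta)\ge c\|\beta_{0,D}\|$. If $E\operatorname{Var}(x^\top\beta\mid x_t)\ge\|\beta_A\|^2/K$, then $d(\theta)\ge c\|\beta_A\|$.*

*Proof.* (i) By the Paley–Zygmund inequality, $|U-V|$ exceeds half its $L^2$ norm with probability at least $c$. By Chebyshev's inequality, $|U|\vee|V|\le M$ outside an event of probability $c/2$, for a constant $M$. Now use the lower bound on $\Psi'$ over $[-M,M]$.

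(ii) Choose $c_1$ with $P(|x^\top\alpha|\ge c_1)\ge c_1$, and take
$$S=\{|x^\top\alpha|\ge c_1,\ Y\ne1(x^\top\alpha>0)\}.$$
As in (i), $x^\top\beta_0$ is bounded outside an event of probability $c_1/2$. Hence $P_0(S)\ge4\eta_0$ for a constant $\eta_0$. For $\theta$ as stated, Chebyshev's inequality gives
$$P_\theta(S)\le C\delta_0^2+\Psi(-Rc_1/2)+1-\Psi(Rc_1/2).$$
This is at most $2\eta_0$ for small $\delta_0$ and large $R$.

(iii) For a known link, apply (i) to $x^\top\beta$ and $x^\top\beta_0$. Otherwise, let $\tilde x$ be a conditionally independent copy of $x$ given $x_k$. Then $\tilde x^\top\beta=x^\top\beta$, so
$$2d(\theta)\ge E|\Psi_0(x^\top\beta_0)-\Psi_0(\tilde x^\top\beta_0)|.$$
The variable $(x-\tilde x)^\top\beta_0$ has second moment at least $2\|\beta_{0,D}\|^2/K$ and fourth moment at most $C\|\beta_{0,D}\|^4$. Apply (i). The last assertion follows in the same way, conditioning on $x_t$. ∎

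We next record the effect of adding coordinates. Put $\omega_l=1+l/r$. Since $\Gamma(z+1/2)/\Gamma(z)\asymp\sqrt z$ for $z\ge1/K$, we have $c_{l+1}/c_l\asymp\sqrt{\omega_l}$. For vectors of bounded norm, it follows that
$$\log\frac{g_{l+j}(\beta^+)}{g_l(\beta)}=\frac12\sum_{i=l}^{l+j-1}\log\omega_i+O\Big(j+\omega_l\big|\|\beta^+\|^2-\|\beta\|^2\big|\Big).\tag{A.1}$$
Furthermore,
$$\omega_{s+j}\le\omega(1+j/s),\qquad\prod_{i=l}^{l+j-1}\omega_i\ge(c\omega)^j\quad\text{if }j\le s\le l+j.\tag{A.2}$$
For the product, it suffices to take $l=s-j$. Then use $\omega_i\ge c\omega(i+1)/s$ for $i<s$, together with $s!/(s-j)!\ge(s/e)^j$.

By Bernstein's inequality, the event $\mathcal X=\{\max_j\sum_ix_{ij}^2\le Cn\}$ has probability tending to one. For a set $F$ of coordinates, let $Q_F=[-n^{-1/2},n^{-1/2}]^F$. On $\mathcal X$, for every $\theta$ and $F$,
$$\int_{Q_F}L(\beta+z,\Psi)\,dz\ge(c/\sqrt n)^{|F|}L(\beta,\Psi).\tag{A.3}$$
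To see this, apply Jensen's inequality to the uniform law on $Q_F$. The linear Taylor term of $\log L$ averages to zero. The remainder averages to at least $-K\sum_{j\in F}\sum_ix_{ij}^2/(6n)$.

**Lemma 3** (Marginal likelihood of the true model). *If $v\to\infty$, then with probability tending to one,*
$$Z_t/L_0\ge\rho^se^{-Cs-2v}\,\Pi\{\mathcal N(v)\}.$$

*Proof.* By (A.1)–(A.3), $Z_t\ge\rho^se^{-Cs}\int L(\beta_0,\Psi)\Pi(d\Psi)$ on $\mathcal X$. Any one-observation log-likelihood ratio $f=\log(dP_\theta/dP_0)$ satisfies
$$0\le-Ef=E(e^f-1-f)\le\tfrac12E\{f^2(1+e^f)\}\le E\max_yf^2.\tag{A.4}$$
Average the log-likelihood ratio of the sample over $\Pi$ conditioned on $\mathcal N(v)$. The average has mean at least $-v$ and variance at most $v$. Jensen's and Chebyshev's inequalities finish the proof. ∎

**Lemma 4** (Localization). *Assume (C1)–(C4). Given $\eta>0$, let $\gamma>0$ be sufficiently small and put $m=\gamma n/\log p$. There is $c_{\eta,\gamma}\in(0,\gamma]$ such that $s\Lambda\le c_{\eta,\gamma}n$ implies*
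$$\sum_kZ_k-\sum_{|k|\le m}Z_k(\eta)=o_P(Z_t).$$

*Proof.* We have $E(Z_k/L_0)=\tilde q^{|k|}$ and $p\tilde q\le\sqrt n\,p^{-\epsilon}$. Therefore
$$E\sum_{|k|>m}Z_k/L_0\le\sum_{j>m}(ep\tilde q/j)^j\le\sum_{j>m}p^{-\epsilon j/2}\le2e^{-\epsilon\gamma n/2}.$$

Now consider the parameters with $|k|\le m$ and $d(\theta)>\eta$. Divide those with $\|\beta\|\le R$ into pieces of total variation diameter at most $\eta/2$, using nets for $\beta$ and $\Psi$. Divide the others using a $\delta_0$-net of directions. There are at most $C_\eta e^{2\gamma n}$ pieces.

Each piece has an event $S$ with $P_0(S)-P_\theta(S)\ge(\eta/2)\wedge2\eta_0$ throughout the piece. By Hoeffding's inequality, the frequency of $S$ gives a test with both error probabilities at most $e^{-c_\eta n}$. For small $\gamma$, all these tests accept with probability tending to one. On the acceptance event, these parameters contribute at most
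$$(1+\tilde q)^pe^{-c_\eta n}\le e^{\sqrt n-c_\eta n}$$
to the expectation of $\sum_kZ_k/L_0$.

The difference in the lemma is thus at most $L_0e^{-c'n}$ with probability tending to one, where $c'=c'(\eta,\gamma)>0$. Apply Lemma 3 with $v=c'n/8$. By the quadratic bound on $\ell_\Psi$, the set $\mathcal N(v)$ contains a ball of fixed radius about $\Psi_0$ in the compact metric space $\mathcal L$. Its prior mass is therefore bounded below. For small $c_{\eta,\gamma}$, we obtain $Z_t\ge L_0e^{-c'n/2}$ with probability tending to one. ∎

Since $s\beta_{\min}^2\le K^2$, the condition $n\beta_{\min}^2\ge C_*\Lambda$ implies $s\Lambda\le K^2n/C_*$. Lemma 4 therefore applies when $C_*$ is large.

### A.2 Proof of Theorem 1

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the Le Cam–Birgé theorem [6, Appendix D; 10]: a convex set of laws at Hellinger distance at least $u$ from $P_0$ can be tested against $P_0$ from $n$ observations, with both error probabilities at most $e^{-nu^2/2}$.

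**Lemma 5.** *Assume (C1)–(C4) and the covering condition of Theorem 1. For a large constant $C_2$ and any fixed $\zeta\in(0,1/64]$, put*
$$nu_k^2=C_2\{s+(1+|A|+|D|)\Lambda\},\qquad W_k=C_\zeta^{s+|A|}\rho^{|k|}(1+|A|)^{|A|/2}.$$
*There is an event $\mathcal T$ of probability tending to one such that, for every $k$,*
$$E\{1_{\mathcal T}Z_k(\eta_0)/L_0\}\le3W_ke^{\zeta nu_k^2}.$$
*For $u>u_k$, the parameters with $d(\theta)\ge u$ contribute at most $2W_ke^{-nu^2/64}$ to this expectation.*

*Proof.* Put $l=|k|$. For fixed $\Psi$, Lemma 2(i) and (ii) show that $\{\beta\in\mathbb R^k:d(\theta)\le u\wedge\eta_0\}$ has diameter at most $Cu$. Its volume is at most $(Cu/\sqrt l)^l$, read as one if $l=0$. We also have
$$g_l\le(C\omega_l)^{l/2},\qquad(nu^2/l)^{l/2}\le\zeta^{-l/2}e^{\zeta nu^2},\qquad(\omega_l/\omega)^{l/2}\le\{e(1+|A|)\}^{|A|/2},$$
where the last inequality uses (A.2). Consequently,
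$$E\{Z_k(u\wedge\eta_0)/L_0\}\le W_ke^{\zeta nu^2}.\tag{A.5}$$

Consider a shell $u<d(\theta)\le2u\wedge\eta_0$ in model $k$, where $u=2^iu_k$ and $i\ge0$. Split it according to the cover of $\mathcal L$. Within one part, changing the link changes $P_\theta$ by at most $\Lambda/n\le u$ in total variation, and by at most $\sqrt{2\Lambda/n}\le u/4$ in Hellinger distance. By Lemma 2(i), the coefficient vectors in this part lie in a set of diameter $Cu$. The Hellinger distance is Lipschitz in $\beta$. Hence the shell is covered by $e^{K\Lambda}C^{|k|}$ pieces of Hellinger diameter at most $u/2$.

Hellinger balls are convex, and $h(P_\theta,P_0)\ge d(\theta)$. The convex hull of each piece is therefore at distance at least $u/2$ from $P_0$, and it has a test with errors at most $e^{-nu^2/8}$. Let $\mathcal T$ be the event that all these tests accept. At most $p^j\le e^{j\Lambda}$ models have $|A|+|D|=j$, so $P_0(\mathcal T)\to1$ when $C_2$ is large.

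By (A.5), a shell contributes at most $W_ke^{4\zeta nu^2-nu^2/8}\le W_ke^{-nu^2/16}$ to the expectation on $\mathcal T$. Summing over the relevant shells, and using (A.5) at $u_k$, gives both assertions. ∎

*Proof of Theorem 1.* By Lemma 4, it suffices to show that $\sum_{k\ne t}Z_k(\eta_0)=o_P(Z_t)$. By Lemma 3, with probability tending to one,
$$Z_t/L_0\ge z_n:=\rho^s\exp(-H-Cs-\epsilon\Lambda/25).$$
Take $\zeta=\epsilon/(36C_2)$. Consider the models with $|A|=a$ and $|D|=j$, where $a+j\ge1$. There are at most $(ep/a)^ap^j$ of them. Since $s\le\Lambda/C_*$, for large $C_*$ we have $\zeta nu_k^2\le\epsilon(a+j)\Lambda/12$ and
$$\sum_{|A|=a,\,|D|=j}W_k/z_n\le\exp\{a\log p+H-a\Lambda+2j\Lambda+(a+1)\epsilon\Lambda/12\}.\tag{A.6}$$

First suppose that $j\le\epsilon a/24$. Then $a\ge1$, so $a\log p+H\le a(1-\epsilon/2)\Lambda$. By Lemma 5 and (A.6), these models contribute at most
$$3\exp(-\epsilon a\Lambda/4+3j\Lambda)\le3e^{-\epsilon a\Lambda/8}$$
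to the expectation of $1_{\mathcal T}\sum_{k\ne t}Z_k(\eta_0)/(L_0z_n)$.

Next suppose that $j>\epsilon a/24$, so that $nu_k^2\le Cj\Lambda$. By Lemma 2(iii), every parameter contributing to $Z_k(\eta_0)$ satisfies
$$nd(\theta)^2\ge cC_*j\Lambda>nu_k^2.$$
The second assertion of Lemma 5 bounds the contribution by $2\exp\{(2j+2)\Lambda-cC_*j\Lambda/64\}$, which is at most $e^{-j\Lambda}$ for large $C_*$.

Both bounds sum to $o(1)$ over their respective ranges of $(a,j)$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

We compare nested models by integrating over the covariates present in only one of them. This avoids approximating either marginal likelihood.

Let $P_k$ be the projection onto $\mathbb R^k$ in the inner product defined by $\Sigma$. In both designs of Theorem 2, the residuals $x^\top(\alpha-P_k\alpha)$, $\alpha\in\mathbb R^p$, are jointly independent of $x_k$. Also,
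$$\|\alpha_{k^c}\|\le\|\alpha-P_k\alpha\|\le C\|\alpha_{k^c}\|.$$
Thus both conclusions of Lemma 2(iii) hold. With independent coordinates, $P_k\alpha=\alpha_k$.

Throughout this subsection, $s\le m=\gamma n/\log p$. Suppose that $|k|\le m$, that $\beta\in\mathbb R^k$, and that $\beta$ and $\beta+z$ are bounded. In the independent case, suppose also that $z_k=0$. For every fixed $\zeta>0$,
$$\omega_{|k|}\big|\|\beta+z\|^2-\|\beta\|^2\big|\le\zeta n\|z\|^2+o(\log p)(1+|A|).\tag{A.7}$$
In the independent case, the left side is $\omega_{|k|}\|z\|^2$, and $\omega_{|k|}=o(n)$. In the Gaussian case, it is at most $C\omega_{|k|}\|z\|\le\zeta n\|z\|^2+C_\zeta\omega_{|k|}^2/n$, and $\omega_{|k|}\le\omega+K|A|$.

**Lemma 6** (Integrating over a residual). *Fix $C_1,\zeta>0$. For sufficiently small $\gamma$ and $\sigma_0$, there are events $\mathcal G_k$, determined by $(X_k,Y)$, such that $P_0(\bigcap_{|k|\le m}\mathcal G_k)\to1$ and the following holds on $\mathcal G_k$.*

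*Let $\Psi\in\mathcal L$. Let $\beta,\bar\beta\in\mathbb R^k$ and $a_1,a_2,a_3,h\in\mathbb R$ be bounded in norm by $C_1$. With $u_i=x_i^\top\beta$ and $v_i=x_i^\top\bar\beta$, put*
$$f_i(w)=a_1\{\ell_0(Y_i,v_i+w)-\ell_0(Y_i,v_i)\}+a_2\{\ell_\Psi(Y_i,u_i+hw)-\ell_\Psi(Y_i,u_i)\}+a_3w.$$
*If $w$ has the law of a linear form in $x$ with variance $\sigma^2\le\sigma_0^2$, then*
$$\Big|\sum_i\log E_we^{f_i(w)}-\frac{n\sigma^2}2E\{f_1''(0)+f_1'(0)^2\}\Big|\le\zeta n\sigma^2.$$
*Here $E_w$ integrates over $w$ with the data held fixed.*

*Proof.* Constants may depend on $C_1$. Fix a small $\zeta'>0$. Choose $M\ge1$ so that $\phi_M(u,v)=(|u|+|v|-M)_+^2$ satisfies $E\phi_M(u_1,v_1)\le\zeta'$ uniformly.

We have $|f_i(w)-f_i'(0)w|\le Cw^2$, and $w/\sigma$ is centered and uniformly sub-Gaussian. For small $\sigma$, Jensen's inequality and the Cauchy–Schwarz inequality give
$$|\log E_we^{f_i(w)}|\le C\sigma^2(1+u_i^2+v_i^2).$$
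When $|u_i|+|v_i|\le2M$, the functions $(e^{f_i})''$ are equicontinuous at zero and bounded by $C_Me^{Cw^2}$. Taylor's formula then gives, uniformly,
$$E_we^{f_i(w)}=1+\tfrac12\sigma^2\{f_i''(0)+f_i'(0)^2\}+o(\sigma^2).$$
When $|u|+|v|>2M$, we have $1+M^2+u^2+v^2\le C\phi_M(u,v)$. Hence, for small $\sigma_0$,
$$\big|\log E_we^{f_i(w)}-\tfrac12\sigma^2\{f_i''(0)+f_i'(0)^2\}\big|\le\sigma^2\{\zeta'+C\phi_M(u_i,v_i)\},$$
with $C$ independent of $M$.

As functions of $(Y_i,u_i,v_i)$, the expressions $f_i''(0)+f_i'(0)^2$ have quadratic growth and are equicontinuous on bounded sets. By the Arzelà–Ascoli theorem, each is within $\zeta'+C\phi_M$ of one of finitely many bounded Lipschitz functions. Let $\mathcal G_k$ be the event that the sample means of these functions and of $\phi_M$ are within $\zeta'$ of their expectations, for all admissible $\beta,\bar\beta\in\mathbb R^k$. On $\mathcal G_k$, the total error is at most $C\zeta'n\sigma^2$, which is small enough.

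It remains to bound the probability. For fixed $\beta,\bar\beta$, the summands are sub-exponential, so a deviation of $\zeta'/2$ has probability at most $2e^{-c_{\zeta'}n}$. A net of any fixed mesh, taken over all $|k|\le m$, has at most $e^{2\gamma n}$ points. For small $\gamma$, a union bound handles the net. The same argument with a $1/4$-net gives $n^{-1}\sum_i(x_i^\top\alpha)^2\le C\|\alpha\|^2$ for every $m$-sparse $\alpha$. Our finitely many functions have gradients of at most linear growth. The Cauchy–Schwarz inequality therefore extends the bounds from a sufficiently fine net to all parameters. ∎

For $d(\theta)\le\eta_0$, define
$$J(\theta)=E\,\ell_\Psi'(Y,x^\top\beta)^2,\qquad B(\theta)=E\{\ell_\Psi'(Y,x^\top\beta)\,\ell_0'(Y,x^\top\beta_0)\}.$$
Both scores have the sign of $2Y-1$, and both indices have bounded variance. Hence $J$, $B$ and $E|\ell_\Psi'(Y,x^\top\beta)|$ lie between positive constants. Under $P_\theta$, the mean of $\ell_\Psi''+\ell_\Psi'^2$ is zero. By the Cauchy–Schwarz inequality, its mean under $P_0$ satisfies
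$$\big|E(\ell_\Psi''+\ell_\Psi'^2)(Y,x^\top\beta)\big|\le C\sqrt{d(\theta)}.\tag{A.8}$$

**Lemma 7** (Removing inactive covariates). *Let $\mathcal K=\{t\}$. With independent coordinates, $\mathcal K$ may instead be the collection of all subsets of $t$. For sufficiently small $\eta$ and $\gamma$,*
$$\sum_{k_0\in\mathcal K}\ \sum_{\emptyset\ne A\subseteq t^c}p^{\epsilon|A|/4}Z_{k_0\cup A}(\eta)=o_P(1)\sum_{k_0\in\mathcal K}Z_{k_0}(C\eta).$$

*Proof.* Put $a=|A|$. In model $k_0\cup A$, change variables to $\tilde\beta=P_t\beta\in\mathbb R^{k_0}$ and $b=\beta_A$. The Jacobian is one. We have
$$x_i^\top\beta=x_i^\top\tilde\beta+w_i,\qquad w_i=\sum_{j\in A}b_jz_{ij},$$
where $z_{ij}$ is the residual of $x_{ij}$ after projection on $x_{i,t}$. These residuals are independent of $(X_t,Y)$, and $Ew_i^2\asymp\|b\|^2$. By Lemma 2(iii), $d(\beta,\Psi)\le\eta$ implies $\|b\|\le C\eta$, and hence $d(\tilde\beta,\Psi)\le C\eta$.

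The event
$$\mathcal X'=\Big\{\max_{j\notin t}\Big|\sum_i(2Y_i-1)z_{ij}\Big|\le C\sqrt{n\log p}\Big\}$$
has probability tending to one. For a small constant $\kappa>0$, set
$$f_i(w)=\ell_\Psi(Y_i,x_i^\top\tilde\beta+w)-\ell_\Psi(Y_i,x_i^\top\tilde\beta)-\kappa(2Y_i-1)w.$$
On $\mathcal X'$,
$$\frac{L(\beta,\Psi)}{L(\tilde\beta,\Psi)}\le\exp\Big\{C\kappa\|b\|\sqrt{an\log p}+\sum_if_i(w_i)\Big\}.$$
By (A.8), when $\eta$ is small relative to $\kappa$,
$$E\{f_1''(0)+f_1'(0)^2\}\le C\sqrt\eta-2\kappa E|\ell_\Psi'|+\kappa^2\le-c\kappa.$$
Apply Lemma 6 with $\zeta$ small relative to $\kappa$. On $\mathcal G_t$,
$$E\Big\{1_{\mathcal X'}\frac{L(\beta,\Psi)}{L(\tilde\beta,\Psi)}\,\Big|\,X_t,Y\Big\}\le e^{C\kappa\|b\|\sqrt{an\log p}-2c'\kappa n\|b\|^2}\le p^{C'\kappa a}e^{-c'\kappa n\|b\|^2}.$$
The constants $c',C'$ do not depend on $\kappa$, so we may fix $\kappa$ with $C'\kappa\le\epsilon/4$.

By (A.1), (A.2) and (A.7), the ratio of the slab densities is at most $(Ca\omega)^{a/2}p^{o(1)}e^{c'\kappa n\|b\|^2/2}$. Integrating over $b$, and then over $(\tilde\beta,\Psi)$, gives
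$$E\{1_{\mathcal X'}Z_{k_0\cup A}(\eta)\mid X_t,Y\}\le\{\rho\sqrt a\,p^{\epsilon/4+o(1)}\}^aZ_{k_0}(C\eta)$$
on $\mathcal G_t$. There are at most $(ep/a)^a$ sets of size $a$, and $p\rho\le p^{-\epsilon}$. The weighted factors thus sum to at most $\sum_{a\ge1}p^{-\{\epsilon/2-o(1)\}a}=o(1)$. Apply Markov's inequality conditionally on $(X_t,Y)$. ∎

**Lemma 8** (Information under a nearby link). *In the setting of Theorem 2(b), for each $\zeta>0$ there is $\eta>0$ such that $d(\theta)\le\eta$ implies $B(\theta)^2/J(\theta)\ge I-\zeta$.*

*Proof.* Otherwise there is a sequence of designs and parameters with $d(\theta)\to0$ and $B^2/J<I-\zeta$. Let $U\in\mathbb R^2$ be the coordinates of the projection of $x$ on a plane containing $\beta$ and $\beta_0$, in an orthonormal basis. Write $x^\top\beta=a^\top U$ and $x^\top\beta_0=a_0^\top U$.

By [16, Theorem 1.1], an $l$-dimensional orthogonal projection of a vector with independent coordinates, whose densities are bounded by $K$, has density at most $(CK)^l$. Pass to a subsequence along which $a$, $a_0$, $\Psi$, $\Psi_0$ and the law of $U$ converge. The limiting law has a bounded density. The quantities $d$, $B$, $J$ and $I$ converge by uniform integrability.

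In the limit, $\Psi(a^\top U)=\Psi_0(a_0^\top U)$ almost surely. The gradient of a $C^1$ function vanishes almost everywhere on its zero set, so
$$\Psi'(a^\top U)\,a=\Psi_0'(a_0^\top U)\,a_0\quad\text{almost surely}.$$
Either $a=a_0=0$, or the ratio $\Psi'(a^\top U)/\Psi_0'(a_0^\top U)$ equals $\|a_0\|/\|a\|$. In both cases this ratio is constant. The two scores are then proportional, so $B^2/J=I$. This is a contradiction. ∎

**Lemma 9** (Restoring omitted covariates). *Suppose that $n\beta_{\min}^2\ge1$. Let $I_*$ be a sufficiently small positive constant, or let $I_*=I$ in the setting of Theorem 2(b). Fix $\zeta>0$, and take $\eta$ and $\gamma$ sufficiently small. Put $\sigma_k^2=E\{x^\top(\beta_0-P_k\beta_0)\}^2$. Uniformly over $\lambda\in[\epsilon/4,12/\epsilon]$ and over $|k|\le m$ with $D\ne\emptyset$,*
$$E\Big[1_{\mathcal X\cap\mathcal G_k}\Big\{\frac{Z_k(\eta)}{Z_{k\cup t}(C\eta)}\Big\}^\lambda\Big]\le\exp\Big\{\lambda|D|\Lambda+o(\log p)(|A|+|D|)-\frac{\lambda(I_*-\zeta)}{2(1+\lambda)}n\sigma_k^2\Big\},$$
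*where $0/0=0$.*

*Proof.* We first choose a step size $\delta(\theta)\in[0,C]$ such that
$$2\delta B-\delta^2J\ge I_*-\zeta/2\qquad\text{whenever }d(\theta)\le\eta.\tag{A.9}$$
In general a small constant $\delta$ works. In the setting of Theorem 2(b), take $\delta=B/J$ and use Lemma 8. Put $h=\delta/(1+\lambda)$ and $\alpha=\beta_0-P_k\beta_0$.

We may assume that $\{d\le\eta\}$ has positive prior mass in model $k$. Lemma 2(iii) then gives
$$\sqrt{|D|/n}\le\|\alpha\|\asymp\sigma_k\le C\eta.$$
Let $\mu$ be the posterior in model $k$, conditioned on $d\le\eta$. It depends only on $(X_k,Y)$.

For each $\Psi$, consider the map $(\beta,z)\mapsto\beta+h\alpha+z$, where $\beta\in\mathbb R^k$ has $d(\theta)\le\eta$ and $z\in Q_D$. It is injective and preserves Lebesgue measure. For constant $h$, it is a translation. For nonconstant $h$, the coordinates are independent, so $\alpha_k=0$ and Fubini's theorem applies. Its image lies in $\{d\le C\eta\}$. By (A.1)–(A.3) and (A.7), for any fixed $\zeta'>0$ we have, on $\mathcal X$,
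$$\frac{Z_{k\cup t}(C\eta)}{Z_k(\eta)}\ge\rho^{|D|}e^{-\zeta'n\sigma_k^2-o(\log p)(|A|+|D|)}\int\frac{L(\beta+h\alpha,\Psi)}{L(\beta,\Psi)}\,d\mu.\tag{A.10}$$
Raise this to the power $-\lambda$, and move the power inside the integral by Jensen's inequality.

Write $u_i=x_i^\top\beta$, $v_i=x_i^\top P_k\beta_0$ and $w_i=x_i^\top\alpha$. Define
$$f_i^0(w)=\ell_0(Y_i,v_i+w)-\ell_0(Y_i,v_i),\qquad f_i^1(w)=f_i^0(w)-\lambda\{\ell_\Psi(Y_i,u_i+hw)-\ell_\Psi(Y_i,u_i)\}.$$
Given $(X_k,Y)$, the $w_i$ are independent, with densities proportional to $e^{f_i^0}$ relative to their unconditional law. Therefore
$$E\Big[\Big\{\frac{L(\beta+h\alpha,\Psi)}{L(\beta,\Psi)}\Big\}^{-\lambda}\,\Big|\,X_k,Y\Big]=\prod_i\frac{E_we^{f_i^1(w)}}{E_we^{f_i^0(w)}}.$$
By Lemma 6, on $\mathcal G_k$ the logarithm of this product is at most
$$\frac{n\sigma_k^2}2\Big[E\big\{-\lambda h^2\ell_\Psi''+\lambda^2h^2\ell_\Psi'^2-2\lambda h\,\ell_\Psi'\,\ell_0'(Y_1,v_1)\big\}+4\zeta'\Big],$$
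where the derivatives of $\ell_\Psi$ are evaluated at $(Y_1,u_1)$. Use (A.8) and $|\ell_0'(Y_1,v_1)-\ell_0'(Y_1,v_1+w_1)|\le K|w_1|$. The expectation in the last display becomes
$$\lambda(1+\lambda)h^2J-2\lambda hB+O(\sqrt\eta)=-\frac\lambda{1+\lambda}(2\delta B-\delta^2J)+O(\sqrt\eta).$$
Combine this with (A.9) and (A.10), taking $\zeta'$ and $\eta$ small. ∎

*Proof of Theorem 2(a).* Use Lemma 9 with $\lambda=12/\epsilon$ and $\zeta=I_*/2$. Choose $\eta$ small enough that Lemma 7 also applies at $C\eta$. Then choose $\gamma$ small and $C_*$ large. Since $n\sigma_k^2\ge C_*|D|\Lambda/K$, Markov's inequality gives
$$P_0\Big(\mathcal X\cap\mathcal G_k\cap\big\{Z_k(\eta)>p^{\epsilon|A|/4-2|D|}Z_{k\cup t}(C\eta)\big\}\Big)\le p^{-2(|A|+|D|)}$$
for $|k|\le m$ and $D\ne\emptyset$. These probabilities sum to $o(1)$. Hence, with probability tending to one,
$$\sum_{|k|\le m,\ D\ne\emptyset}Z_k(\eta)\le\Big(\sum_{\emptyset\ne D\subseteq t}p^{-2|D|}\Big)\sum_{A\subseteq t^c}p^{\epsilon|A|/4}Z_{t\cup A}(C\eta).$$
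The first factor is $o(1)$. By Lemma 7, the second is at most $\{1+o_P(1)\}Z_t$. Lemma 7 also handles the strict supersets of $t$, and Lemma 4 handles the remaining mass. ∎

*Proof of Theorem 2(b).* Apply Lemma 4, and Lemma 7 with all subsets of $t$. It then suffices to show that $\sum_{k\subsetneq t}Z_k(\eta)=o_P(Z_t)$ for sufficiently small $\eta$. Put
$$\lambda=\max\{\epsilon/4,\sqrt{\log s/\Lambda}\}\le1,\qquad T=(\sqrt\Lambda+\sqrt{\log s})^2.$$
Then $(1+\lambda)\Lambda+(1+1/\lambda)\log s\le(1+\epsilon/4)T$. Since $I\ge c$, we can fix $\zeta$ with $(I-\zeta)n\beta_{\min}^2/2\ge(1+\epsilon/2)T$.

Here $\sigma_k^2\ge|D|\beta_{\min}^2$, and at most $s^j$ subsets of $t$ have $|D|=j$. Let $\mathcal E=\mathcal X\cap\bigcap_{k\subseteq t}\mathcal G_k$. Lemma 9 and the subadditivity of $z\mapsto z^\lambda$ give
$$E\Big[1_{\mathcal E}\Big\{\sum_{k\subsetneq t}\frac{Z_k(\eta)}{Z_t}\Big\}^\lambda\Big]\le\sum_{j\ge1}\exp\Big[-j\Big\{\frac\lambda{1+\lambda}\frac{\epsilon T}4-o(\log p)\Big\}\Big].$$
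This tends to zero, because $T\ge\log p$ and $\lambda\ge\epsilon/4$. ∎

### A.4 Proof of Theorem 3

*Proof of (a).* By (A.1) and (A.3), on $\mathcal X$ we have $Z_{t\cup\{j\}}\ge c\rho Z_t(\eta_0)$ for every $j\notin t$. The ratio $Z_t(\eta_0)/Z_t$ does not depend on $q$. It tends to one in probability by Lemma 4, applied with the value of $q$ for which $\rho=p^{-2}$. Now sum over the $p-s\ge p/2$ inactive covariates. ∎

*Proof of (b).* Let $\Psi_1$ be the Cauchy link and $\ell_1=\ell_{\Psi_1}$. Then $\Psi_0=\Psi_1\circ G$, where
$$G(u)=\tan\frac{\pi u}{2\sqrt{2+u^2}}.$$
With $\vartheta=\pi/(2\sqrt3)$, we have
$$G(1)=\tan\vartheta>1,\qquad\frac{G'(1)}{G(1)}=\frac{4\vartheta}{3\sin2\vartheta}\ge\frac{4\vartheta}3>1.2.$$

*Step 1: a competing parameter.* Put
$$\beta_1^*=\frac{G(1+\delta)+G(1-\delta)}2,\qquad\beta_2^*=\frac{G(1+\delta)-G(1-\delta)}2-\delta\beta_1^*,$$
and $\beta_j^*=G'(1)\beta_{0j}$ for $j\ge3$. Since $G$ is odd,
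$$G(x_1)=\beta_1^*x_1+\beta_2^*x_2,\qquad\beta_2^*=\delta\{G'(1)-G(1)+o(1)\}.\tag{A.11}$$
Let $w=x^\top\beta_0-x_1$, so that $|w|\le s\delta\to0$. The error $\Delta=G(x^\top\beta_0)-x^\top\beta^*$ is $O(\delta|w|+w^2)$. Hence $E\Delta^2\le Cs^2\delta^4=o(s/n)$.

*Step 2: localization in model $t$.* Since $\Lambda\le s/6$, Lemmas 3–5 give $Z_t=\{1+o_P(1)\}Z_t(M\sqrt{s/n})$ for a large constant $M$. For $\beta\in\mathbb R^t$ with $\|\beta\|\le R$, Lemma 2(i) gives
$$d(\beta,\Psi_1)\ge c|\beta_2^*|-CE|\Delta|\gg\sqrt{s/n}.$$
Thus $Z_t(M\sqrt{s/n})$ involves only the link $\Psi_0$. By Lemma 2(i), it involves only vectors $\beta_0+h$ with $h\in\mathbb R^t$ and $\|h\|\le C\sqrt{s/n}$.

*Step 3: comparison of likelihoods.* We claim that, uniformly over these $h$,
$$\log L(\beta^*+G'(1)h,\Psi_1)-\log L(\beta_0+h,\Psi_0)=o_P(s).\tag{A.12}$$
The left side is $\sum_if_i(x_i^\top h)$, where
$$f_i(z)=\ell_1(Y_i,x_i^\top\beta^*+G'(1)z)-\ell_1(Y_i,G(x_i^\top\beta_0+z)).$$
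Uniformly, $|x_i^\top\beta_0|\to1$ and $|x_i^\top h|\le Cs/\sqrt n\to0$. We bound the three terms of Taylor's formula.

- By (A.4) and $E\Delta^2=o(s/n)$, we have $\sum_if_i(0)=o_P(s)$.
- The derivative $f_i'(0)$ is uniformly $o(1)$, and its mean given $x_i$ is $O(|\Delta_i|)$. Hence $E\|\sum_if_i'(0)x_{i,t}\|^2\le o(ns)+Cn^2E\Delta^2=o(ns)$. The linear term is therefore $o_P(s)$.
- Uniformly in the relevant $z$, we have $f_i''(z)=-G''(x_i^\top\beta_0)\,\ell_1'(Y_i,G(x_i^\top\beta_0))+o(1)$. The leading term is bounded and has mean zero given $x_i$. Its sum against $x_{i,t}x_{i,t}^\top$ has Frobenius norm $O_P(s\sqrt n)=o_P(n)$. Similarly, $\|X_t^\top X_t\|\le Cn+O_P(s\sqrt n)$. The quadratic term is therefore $o_P(s)$.

This proves (A.12).

*Step 4: comparison of volumes.* In $Z_{t\cup\{2\}}$, retain only the link $\Psi_1$ and the vectors $\beta^*+G'(1)h+z$ with $z\in Q_{\{2\}}$. The Jacobian is $G'(1)^s$. These vectors have norm $G(1)+o(1)$, whereas $\|\beta_0+h\|=1+o(1)$. The formula for $g_l$ shows that the ratio of slab densities is at least $c\sqrt\omega\{G(1)+o(1)\}^{-s}$. By (A.3) and (A.12),
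$$\frac{Z_{t\cup\{2\}}}{Z_t}\ge\rho\Big\{\frac{G'(1)}{G(1)}\Big\}^se^{-o_P(s)}\ge\exp\big[s\{\log1.2-1/6-o_P(1)\}\big].$$
Since $\log1.2>1/6$, this tends to infinity in probability. ∎

*Proof of (c).* Every $\beta\in\mathcal B$ satisfies $\|\beta-\beta^\sharp\|^2\le sb^2\to0$, which gives the assertion about $I$. Under the uniform prior on $\mathcal B$, maximum likelihood maximizes the probability of recovery. By symmetry, it suffices to fix $\beta_0\in\mathcal B$ and show that another member has larger likelihood with probability tending to one.

Let $F$ be the set of coordinates changed to $b$, so that $|F|\ge s/2$. Put
$$v_i=x_i^\top\beta_0,\qquad\alpha=\beta_0/\|\beta_0\|,\qquad S=\sum_i\ell_0'(Y_i,v_i)x_i,\qquad N^2=\sum_i\ell_0'(Y_i,v_i)^2.$$
Then $N^2=nI\{1+o_P(1)\}$ and $\alpha^\top S=O_P(\sqrt n)$. Given all $(v_i,Y_i)$, the vector $S$ has the law of $N(U-\alpha\alpha^\top U)+\alpha\alpha^\top S$, where $U$ is standard Gaussian. Consequently,
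$$\max_{l\notin t}S_l-\min_{j\in F}S_j=\sqrt{2nI}\big(\sqrt{\log p}+\sqrt{\log s}\big)\{1+o_P(1)\}.$$

Put $w_i=x_{il}-x_{ij}$. Moving the coefficient $b$ from $j$ to $l$ changes the log-likelihood by
$$b(S_l-S_j)+b^2\sum_iw_i^2\int_0^1(1-z)\,\ell_0''(Y_i,v_i+zbw_i)\,dz.$$
The summands are uniformly sub-exponential. Their mean is $-I+o(1)$, because $b\to0$, $Ew_i^2=2$, and $w_i$ is independent of $v_i-bx_{ij}$. By Bernstein's inequality and $\log p=o(n)$, the second term is $-nIb^2\{1+o_P(1)\}$ uniformly over all pairs. By the choice of $b$, the change for the extreme pair is positive with probability tending to one. ∎

### A.5 The $t$-Links and Proof of Corollary 1

Let $\Psi_\nu$ be the $t$-link, with density $\psi_\nu$ and $\nu\ge\nu_*$. Put
$$a(u)=-\frac{\psi_\nu'(u)}{\psi_\nu(u)}=\frac{(\nu+1)u}{\nu+u^2},\qquad b(u)=\frac{\psi_\nu(u)}{1-\Psi_\nu(u)}.$$
Then $\ell_{\Psi_\nu}''(0,u)=-b(b-a)$. For $u\le1$, this is uniformly bounded, since $1-\Psi_\nu(u)\ge c$, $|a|\le(1+1/\nu)|u|$ and $|u|\psi_\nu(u)\le1/2$.

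For $u\ge1$, we have
$$\frac{\psi_\nu(u)}{a(u)}=\int_u^\infty\psi_\nu\Big(1+\frac{a'}{a^2}\Big),\qquad-\frac1{\nu+1}\le\frac{a'(z)}{a(z)^2}\le\frac1{z^2}.$$
Hence $|b/a-1|\le\max\{(\nu+1)^{-1},u^{-2}\}$. Since $a^2\le(\nu+1)^2/(4\nu)$ and $a/u\le1+1/\nu$, we obtain $|b(b-a)|\le2(1+1/\nu)^2$.

Symmetry handles $y=1$, and the probit follows by taking a limit. The map $1/\nu\mapsto\Psi_\nu$ is continuous on $[0,1/\nu_*]$ in the topology of (C3), so the family is compact.

For the mixtures described after (C3), compactness follows from weak compactness of the mixing laws. The second derivative of the logarithm of a mixture is a weighted mean of the component values of $\ell''$, plus a weighted variance of the component values of $\ell'$. Both are bounded when $\nu$ is bounded above.

*Proof of Corollary 1.* Write $\Psi_\nu(u)=E\Phi(u\sqrt V)$, where $V$ is gamma distributed with shape and rate $\nu/2$. Then $\|\Psi_\nu-\Phi\|_\infty\le CE|V-1|\le C\nu^{-1/2}$. The Fisher information for $\nu$ in this gamma family is $(\log\Gamma)''(\nu/2)/4-1/(2\nu)$, which is bounded on $[\nu_*,\infty)$. Thus $|\partial_\nu\Psi_\nu|\le C$. The family is therefore covered by $Cn^3\le e^{K\Lambda}$ sets of diameter $1/n$.

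If $\Pi$ has an atom at $\nu_0$, then $H=O(1)$. In the other case, for $\nu$ near $\nu_0$ we have $|\partial_\nu\log\psi_\nu(z)|\le C\log(2+z^2)$ and $\psi_\nu(z)\asymp(1+|z|)^{-\nu-1}$. Integrating over a tail gives $|\partial_\nu\ell_{\Psi_\nu}(y,u)|\le C\log(2+u^2)$. Hence $\mathcal N(1)$ contains every $\nu$ with $|\nu-\nu_0|\le c/\sqrt n$, and $H\le\frac12\log n+O(1)$.

Finally,
$$\Lambda=a\log p+\tfrac12\log n-\tfrac12\log\omega+O(1),\qquad\omega\le1+Ks,\qquad\log n\le\log p.$$
Take $\epsilon=\min\{(a-1)/3,1/2\}$. The hypotheses of Theorem 1 then hold with $c_a=(a-1)/(4C_*)$ and $C_a=(a+1)C_*$. ∎
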